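\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\loss}{\mathrm{loss}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\best}{\alpha^{*}}
\newcommand{\bestnc}{\alpha^{*}_{\mathrm{nc}}}

\title{The Limits of Approximate Envy-Freeness\\ for Indivisible Items with Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well envy-freeness up to $k$ items (EF$k$) can be approximated when $n$ agents have additive externalities and all items must be allocated. We call an allocation $\alpha$-EF$k$ if, after at most $k$ items are removed, what an agent loses by swapping bundles with another agent is at least $\alpha$ times what she gains. We show that five is the least $k$ for which every number of agents admits a positive factor. When there are no chores, this number is two. For every fixed $k\ge 6$, the best factor is $2^{-\Theta(n)}$. Constant factors appear at a sharp threshold. For $k\sim c\log_2 n$, the best factor tends to zero if $c\le 1$, and we determine its positive limit exactly if $c>1$.
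\end{abstract}

\section{Introduction}

A basic fact about fair division is that envy can be eliminated up to one item (EF1). For additive valuations, this holds even if the items are a mixture of goods and chores \citep{ACIW22}. The fact presumes that agents are indifferent to who receives the items that they do not. A firm, however, may care whether a patent goes to a partner or to a rival. Such effects are known as \emph{externalities}.

\citet{ASSW23} extended EF1 and its relaxation EF$k$ to additive externalities. They proved that EF1 allocations exist for two agents, and for three agents with binary values and no chores, and they asked what can be achieved in general. \citet{CDNS26} showed that the optimal relaxation for $n$ agents is EF$k$ with $k=\Theta(\sqrt n)$.

That answer concerns eliminating envy completely. When an exact guarantee is unavailable, the usual response is to accept a multiplicative loss. One might therefore hope that the results of Aziz et al.\ extend to many agents with a factor such as $1/2$, or at least $1/n$. In this paper, we rule this out for every fixed $k$ and determine how many items a given factor requires.

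When an agent swaps bundles with another, some items move to the holder that she prefers and others move away from that holder. We say that an allocation is \emph{$\alpha$-EF$k$} if, once at most $k$ items are removed, her loss on the latter items is at least $\alpha$ times her gain on the former. For goods or for chores without externalities, this is the standard notion of approximation. Let $\best(n,k)$ be the best factor that can be guaranteed for $n$ agents, regardless of the number of items. Our results are as follows (see also Table~\ref{tab:summary}).

First, we find the least $k$ that allows a positive factor for every $n$. We show that $\best(n,4)=0$ for all sufficiently large $n$, whereas $\best(n,5)>0$ for all $n$. Under the No-Chore Assumption of Aziz et al., the corresponding boundary lies between one and two items.

Second, we show that a constant number of items gives only an exponentially small factor. Specifically, $\best(n,k)=2^{-\Theta(n)}$ for every fixed $k\ge6$. Without chores, the same bound holds for every fixed $k\ge3$.

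Third, we determine the cost of each fixed factor $\alpha\in(0,1)$. The least $k$ for which $\alpha$-EF$k$ can be guaranteed is $\log_z n\pm O(\log\log n)$, where $z\in(1,2)$ solves $z+z^{-1/\alpha}=2$. For $\alpha=1/2$, the base $z$ is the golden ratio. The lower bound holds for binary values without chores, which is the domain of the three-agent theorem of Aziz et al.

Finally, for three agents we show that EF1 admits no positive factor, while a $\frac13$-EF2 allocation always exists.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\hline
Items removed & General & No chores\\
\hline
$k=1$ & $0$ & $0$\\
$k=2$ & $0$ & between $n^{-O(n)}$ and $2^{-\Omega(n)}$\\
$k=3,4$ & $0$ & $2^{-\Theta(n)}$\\
$k=5$ & between $n^{-O(n)}$ and $2^{-\Omega(n)}$ & $2^{-\Theta(n)}$\\
fixed $k\ge6$ & $2^{-\Theta(n)}$ & $2^{-\Theta(n)}$\\
\hline
$k\sim c\log_2n$, $c\le1$ & \multicolumn{2}{c}{$o(1)$}\\
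$k\sim c\log_2n$, $c>1$ & \multicolumn{2}{c}{$-1/\bigl(c\log_2(2-2^{1/c})\bigr)+o(1)$}\\
\hline
\end{tabular}
\caption{The best factor for EF$k$ under additive externalities, for large $n$.}
\label{tab:summary}
\end{table}

\section{Related Work}

Defining envy through swaps is due to \citet{Vele16}. \citet{DEKS24} studied the complexity of finding fair allocations in the model of \citet{ASSW23}. The closest work to ours is that of \citet{CDNS26}, whose bounds use discrepancy theory and correspond to the case $\alpha=1$. They also showed that the model is equivalent to one with a separate valuation for each ordered pair of agents, and we use this viewpoint throughout. Under externalities, multiplicative guarantees have been studied for the maximin share \citep{SSG21}, but we know of none for EF$k$.

Without externalities, multiplicative versions of relaxed envy-freeness are common \citep{ABM18,PlRo20}. Pair-dependent valuations resemble fair division among groups, where square-root bounds for exact EF$k$ also arise \citep{MaSu22,Dupr26}. In that setting, \citet{SeSu19} obtained guarantees in which the fraction of dissatisfied agents decreases exponentially with the amount of relaxation.

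Our random constructions follow the method that \citet{Erdo64} used for hypergraphs that cannot be $2$-colored. Our logarithmic upper bound combines the classical ruin estimate for random walks with the lopsided local lemma \citep{ErSp91}. See \citet{AlSp16} for the probabilistic tools.

\section{Model}

There is a set of agents $N=\{1,\dots,n\}$ with $n\ge2$ and a finite set $A$ of $m$ items. An allocation $\pi=(\pi_1,\dots,\pi_n)$ is a partition of $A$ into possibly empty bundles. Agent $i$ obtains the value $V_i(j,a)\in\mathbb R$ when agent $j$ holds item $a$, and $V_i(\pi)=\sum_j\sum_{a\in\pi_j}V_i(j,a)$. We write $\pi^{i\leftrightarrow j}$ for the result of exchanging the bundles of $i$ and $j$, and $\pi\setminus C$ for the result of deleting the items of $C$ from all bundles.

We refer to an ordered pair $(i,j)$ of distinct agents as a \emph{constraint}, and let
\[
\Delta_{ij}(a)=V_i(i,a)-V_i(j,a).
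\]
An instance satisfies the \emph{No-Chore Assumption} if all of these numbers are nonnegative. It is \emph{binary} if every $V_i(j,a)$ is $0$ or $1$. Any choice of the numbers $\Delta_{ij}(a)$ is realized by setting $V_i(i,a)=1$ and $V_i(j,a)=1-\Delta_{ij}(a)$, so we describe instances through $\Delta$. If $\Delta$ takes values in $\{0,1\}$, the resulting instance is binary and has no chores.

Fix a constraint $(i,j)$. The \emph{weight} of item $a$ is $|\Delta_{ij}(a)|$, and the \emph{support} is the set of items of positive weight. The constraint orders the items by nonincreasing weight, with ties broken in a fixed way. The words ``first'' and ``precedes'' refer to this order. The \emph{preferred holder} of an item $a$ in the support is $i$ if $\Delta_{ij}(a)>0$, and $j$ otherwise. An item in the support is \emph{relevant} if it is held by $i$ or $j$. A relevant item is \emph{helpful} if it is with its preferred holder, and \emph{harmful} otherwise.

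\section{Approximate EF$k$ under Externalities}

Let $\loss_{ij}(\pi)$ and $\gain_{ij}(\pi)$ be the total weights of the helpful and the harmful items for $(i,j)$, respectively. A swap changes the holder of every relevant item, so
\[
V_i(\pi^{i\leftrightarrow j})-V_i(\pi)=\gain_{ij}(\pi)-\loss_{ij}(\pi).
\]

\begin{definition}[$\alpha$-EF$k$]
\label{def:approx}
Let $\alpha\in[0,1]$ and let $k\ge1$ be an integer. An allocation $\pi$ \emph{satisfies} the constraint $(i,j)$ if there is a set $C\subseteq A$ with $|C|\le k$ and
\[
\loss_{ij}(\pi\setminus C)\ge\alpha\cdot\gain_{ij}(\pi\setminus C).
\]
Otherwise it \emph{violates} the constraint. It is \emph{$\alpha$-EF$k$} if it satisfies every constraint.
\end{definition}

For $\alpha=1$, this is EF$k$ as defined by \citet{ASSW23}. Without externalities, it reads $v_i(\pi_i)\ge\alpha v_i(\pi_j\setminus C)$ for goods with values $v_i$, and $\alpha c_i(\pi_i\setminus C)\le c_i(\pi_j)$ for chores with costs $c_i$.

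Like envy-freeness itself, Definition~\ref{def:approx} allows negative values and is unaffected by adding a constant to $V_i(\cdot,a)$. Neither is true of the ratio between the agent's total values before and after the swap. For nonnegative values, our existence results imply the same guarantees for that ratio, because the two totals exceed the loss and the gain by a common nonnegative amount. Our impossibility results are claimed only for Definition~\ref{def:approx}.

Let $\best(n,k)$ be the supremum of all $\alpha$ such that every instance with $n$ agents has an $\alpha$-EF$k$ allocation. Define $\bestnc(n,k)$ in the same way for instances without chores. Both are nondecreasing in $k$, and $\best(n,k)\le\bestnc(n,k)$.

We next give one tool for each direction. For a given $\alpha\in(0,1]$, we equip a constraint with a \emph{list} by choosing a sequence of distinct items and a sign for each. The $s$th item gets weight $(\alpha/3)^s$ with the chosen sign, and unlisted items get weight zero.

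\begin{lemma}
\label{lem:list}
A constraint given by a list is violated if it has at least $k+1$ relevant items and the first $k+1$ of them are harmful.
\end{lemma}

\begin{proof}
One of these $k+1$ items survives the removal. Let $w$ be its weight. It precedes all helpful items, so the loss is at most $w\sum_{s\ge1}(\alpha/3)^s\le\alpha w/2$. The gain is at least $w$.
\end{proof}

For $\alpha\in(0,1)$, the function $z\mapsto z+z^{-1/\alpha}$ is strictly convex on $(0,\infty)$. It equals $2$ at $z=1$, has negative derivative there, and exceeds $2$ at $z=2$. Hence there is a unique $z=z(\alpha)\in(1,2)$ with
\begin{equation}
\label{eq:z}
z+z^{-1/\alpha}=2,\qquad\text{or equivalently}\qquad \alpha=\frac{\ln z}{-\ln(2-z)}.
\end{equation}
The last expression lies in $(0,1)$ for every $z\in(1,2)$, is continuous, and tends to $0$ as $z\to2$. Thus $z(\alpha)$ is strictly decreasing. The derivative of the convex function is positive at $z(\alpha)$, which gives
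\begin{equation}
\label{eq:drift}
z>(2-z)/\alpha.
\end{equation}

\begin{lemma}
\label{lem:split}
Let $\alpha\in(0,1)$ and $z=z(\alpha)$. Fix the bundles of all agents other than $i$ and $j$, and give each remaining item to $i$ or $j$ by an independent fair coin. Then $(i,j)$ is violated with probability at most $z^{-k}$. If $1/\alpha$ is an integer, the probability is at most $z^{-(k+1)}$.
\end{lemma}

\begin{proof}
Among the first $s$ relevant items, let $g_s$ be the number of harmful items and $h_s$ the number of helpful items. Suppose that $g_s-h_s/\alpha\le k$ for all $s$. Remove the first $k$ harmful items, or all of them if there are fewer. Every prefix now has at least $\alpha$ times as many helpful items as harmful ones. The weights are nonincreasing, so the weight vector is a nonnegative combination of indicator vectors of prefixes. Hence the constraint is satisfied.

Each relevant item is harmful independently with probability $1/2$. By \eqref{eq:z}, the sequence $z^{g_s-h_s/\alpha}$ is a nonnegative martingale that starts at $1$. A violation requires it to exceed $z^k$, and to reach $z^{k+1}$ when $1/\alpha$ is an integer. Doob's maximal inequality gives both bounds.
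\end{proof}

\section{Three Agents}

For three agents, the two lemmas already determine the values of $k$ that allow a positive factor. The negative part applies to more agents as well.

\begin{proposition}
\label{prop:three}
We have $\best(n,1)=0$ for every $n\ge3$, and $\best(3,2)\ge1/3$.
\end{proposition}

\begin{proof}
Fix $\alpha\in(0,1]$ and read the agents modulo $n$. There are three items, and every constraint has the list $a_1,a_2,a_3$. The signs of $a_2$ and $a_3$ are positive. The sign of $a_1$ in $(i,j)$ is positive exactly when $j=i-1$. Consider an allocation in which agent $i$ holds $a_1$.
\begin{itemize}
\item If agent $i-1$ holds both $a_2$ and $a_3$, then these are the only relevant items for $(i+1,i-1)$, and both are harmful.
\item Otherwise, let $b$ be the first of $a_2,a_3$ that is not held by $i-1$, and let $j$ be its holder. If $j=i$, consider the constraint $(i+1,i)$. If $j\ne i$, consider $(i,j)$. In either case, the first two relevant items are $a_1$ and $b$, and both are harmful.
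\end{itemize}
By Lemma~\ref{lem:list}, no allocation is $\alpha$-EF1.

For the second claim, let $z=z(1/3)$. Since $11/6+(6/11)^3<2$, we have $z>11/6$, and so $z^{-3}=2-z<1/6$. By Lemma~\ref{lem:split}, a uniformly random allocation satisfies all six constraints with positive probability.
\end{proof}

\section{Removing Logarithmically Many Items}

In this section, we fix $\alpha$ and let $n$ grow. A union bound over all constraints would require $k\approx2\log_z n$. We first halve this number and then show that the result is essentially optimal.

\begin{theorem}
\label{thm:log-upper}
Let $\alpha\in(0,1)$ and $z=z(\alpha)$. If $z^k\ge16n$, then every instance with $n$ agents has an $\alpha$-EF$k$ allocation.
\end{theorem}

\begin{proof}
Choose an allocation uniformly at random. For an unordered pair $P$ of agents, let $E_P$ be the event that one of its two constraints is violated. For a set $\mathcal S$ of pairs, let $F_{\mathcal S}$ be the event that no $E_Q$ with $Q\in\mathcal S$ occurs. Put $p=2z^{-k}\le1/(8n)$.

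As in the proof of the local lemma, we show by induction on $|\mathcal S|$ that $\Pr[F_{\mathcal S}]>0$ and that $\Pr[E_P\mid F_{\mathcal S}]\le2p$ for all $P\notin\mathcal S$. Positivity follows from the induction hypothesis and the chain rule.

Let $\mathcal T$ consist of the pairs in $\mathcal S$ that are disjoint from $P$. The event $F_{\mathcal T}$ is determined by the bundles of the agents outside $P$, so Lemma~\ref{lem:split} gives $\Pr[E_P\mid F_{\mathcal T}]\le p$. There are fewer than $2n$ pairs in $\mathcal S\setminus\mathcal T$, so the induction hypothesis gives $\Pr[F_{\mathcal S}\mid F_{\mathcal T}]\ge1-2n\cdot2p\ge1/2$. Therefore $\Pr[E_P\mid F_{\mathcal S}]\le2p$. Taking $\mathcal S$ to be the set of all pairs completes the proof.
\end{proof}

For the lower bound, we give each constraint a sparse random support. The next lemma says that such a support meets two bundles of equal size almost as if its items had been divided by fair coins.

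\begin{lemma}
\label{lem:sample}
Let $x,y\ge0$ be integers with $t=x+y\ge1$, and put $q=2t^2$ and $p=1/(4t)$. If $X$ and $Y$ are independent $\mathrm{Bin}(q,p)$ variables, then
\[
\Pr[X=x,\ Y=y]\ge\frac1{10t^2}\binom ty2^{-t}.
\]
\end{lemma}

\begin{proof}
The variable $X+Y$ is binomial with mode $\lfloor(2q+1)p\rfloor=t$. It therefore equals $t$ with probability at least $1/(2q+1)\ge1/(5t^2)$. Conditioned on this event, the probability that $Y=y$ is
\[
\frac{\binom qx\binom qy}{\binom{2q}t}\ge\binom ty\Bigl(\frac{q-t}{2q}\Bigr)^t=\binom ty2^{-t}\Bigl(1-\frac1{2t}\Bigr)^t\ge\frac12\binom ty2^{-t}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:log-lower}
For every $\alpha\in(0,1)$, there is a constant $C_\alpha$ with the following property. If $n>C_\alpha k^{10}z(\alpha)^k\ln n$, then some binary instance with $n$ agents and no chores has no $\alpha$-EF$k$ allocation.
\end{theorem}

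\begin{proof}
Write $z=z(\alpha)$ and $\theta=z/2$. Hidden constants in this proof depend only on $\alpha$.

We begin by choosing the parameters for Lemma~\ref{lem:sample}. For an integer $s\ge0$, let $y_s=\lfloor(s+1)\theta\rfloor$, which is a mode of $\mathrm{Bin}(s,\theta)$, and let $D_s=y_s-(s-y_s)/\alpha$. Then $D_0=0$ and $D_{s+1}\le D_s+1$. Moreover,
\[
D_s\ge s\bigl(\theta-(1-\theta)/\alpha\bigr)-(1+1/\alpha),
\]
and the coefficient of $s$ is positive by \eqref{eq:drift}. Let $t$ be the least index with $D_t>k$, and put $y=y_t$ and $x=t-y$. Then $t=O(k)$ and $k<y-x/\alpha\le k+1$. By \eqref{eq:z},
\[
\frac1{t+1}\le\binom ty\theta^y(1-\theta)^x=\binom ty2^{-t}z^{y-x/\alpha}\le\binom ty2^{-t}z^{k+1}.
\]
With $q$, $p$, $X$ and $Y$ as in Lemma~\ref{lem:sample}, it follows that
\[
\Pr[X=x,\ Y=y]\ge\sigma:=\frac{z^{-k}}{40t^3}.
\]

The instance has $m=qn$ items. For each constraint $(i,j)$, form a set $S_{ij}$ by including each item with probability $p$, making all choices independently. Let $\Delta_{ij}$ be the indicator function of $S_{ij}$. An allocation $\pi$ satisfies $(i,j)$ only if
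\begin{equation}
\label{eq:binary}
|S_{ij}\cap\pi_i|\ge\alpha\bigl(|S_{ij}\cap\pi_j|-k\bigr).
\end{equation}

Fix $\pi$. Call an agent \emph{small} if she holds at most $q$ items, and \emph{large} if she holds at least $q$. Let $s_0=2(q/\alpha+k+1)/p$, so that $8/p\le s_0=O(k^3)$. We claim that if $i$ is small and $j\ne i$ is large, then \eqref{eq:binary} holds with probability at most $\exp(-\sigma|\pi_j|/s_0)$.
\begin{itemize}
\item Suppose that $|\pi_j|\le s_0$. With probability at least $\sigma$, we have $|S_{ij}\cap\pi_i|\le x$ and $|S_{ij}\cap\pi_j|\ge y$. Then \eqref{eq:binary} fails, because $x<\alpha(y-k)$. The claim follows from $1-\sigma\le e^{-\sigma}$.
\item Suppose that $|\pi_j|>s_0$. Then \eqref{eq:binary} requires $|S_{ij}\cap\pi_j|\le q/\alpha+k\le p|\pi_j|/2$. By the Chernoff bound, this has probability at most $\exp(-p|\pi_j|/8)$. The claim follows from $p/8\ge\sigma/s_0$.
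\end{itemize}

At most $qn/(q+1)$ agents hold more than $q$ items, so at least $n/(q+1)$ agents are small. We take $C_\alpha$ large enough that $n\ge4q$. Each large agent $j$ is then paired with at least $n/(4q)$ small agents $i\ne j$. The large agents hold at least $qn-(q-1)n=n$ items in total. Since the sets $S_{ij}$ are independent,
\[
\Pr[\pi\text{ is $\alpha$-EF$k$}]\le\exp\Bigl(-\frac{\sigma n^2}{4qs_0}\Bigr).
\]
There are $n^{qn}$ allocations. The expected number of $\alpha$-EF$k$ allocations is therefore below $1$ whenever $n>4q^2s_0\sigma^{-1}\ln n$. As $4q^2s_0\sigma^{-1}=O(k^{10}z^k)$, the theorem follows.
\end{proof}

\begin{corollary}
\label{cor:limit}
For fixed $\alpha\in(0,1)$ and $z=z(\alpha)$, the least $k$ for which $\alpha$-EF$k$ can be guaranteed lies between $\log_z n-O(\log\log n)$ and $\log_z n+O(1)$. Moreover, if $k_n/\log_2n\to c<\infty$, then
\[
\lim_{n\to\infty}\best(n,k_n)=\lim_{n\to\infty}\bestnc(n,k_n)=
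\begin{cases}
0&\text{if }c\le1,\\[2pt]
\dfrac{-1}{c\log_2(2-2^{1/c})}&\text{if }c>1.
\end{cases}
\]
\end{corollary}

\begin{proof}
The first statement is immediate from the two theorems. For the second, note that $z(\alpha)^{k_n}=n^{c\log_2z(\alpha)+o(1)}$. For large $n$, Theorem~\ref{thm:log-upper} applies if $c\log_2z(\alpha)>1$, and Theorem~\ref{thm:log-lower} applies if $c\log_2z(\alpha)<1$. When $c\le1$, the latter holds for every $\alpha\in(0,1)$. When $c>1$, the boundary is at $z(\alpha)=2^{1/c}$, and \eqref{eq:z} gives the stated value.
\end{proof}

\section{Removing a Constant Number of Items}

We now consider smaller values of $k$. We show in turn that the factor is at best exponentially small, that it is zero for $k\le4$ and large $n$, and that it is positive for $k\ge5$.

\subsection{An Exponential Bound}

\begin{theorem}
\label{thm:exp}
Let $n\ge6$ and $t=k+1$. Then
\[
\bestnc(n,k)\le t\sqrt{10n}\,\exp\Bigl(-\frac{n}{160\,t^4\,2^t}\Bigr).
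\]
\end{theorem}

\begin{proof}
Let $\alpha\le1$ exceed the stated bound, and put $q=2t^2$ and $p=1/(4t)$. Take $m=\lceil4nq/\alpha^2\rceil$ items in a fixed order. Since $m\le10nt^2/\alpha^2$, we have
\begin{equation}
\label{eq:m}
\ln m<\frac n{80\,t^4\,2^t}.
\end{equation}
In each constraint that involves agent $n$, every item has $\Delta=1$. Each other constraint gets a random list with positive signs. The list follows the fixed order and contains each item with probability $p$, with all choices independent.

Consider an $\alpha$-EF$k$ allocation. Some bundle has at least $4q/\alpha^2$ items. Agent $n$ therefore holds at least $\alpha(4q/\alpha^2-k)\ge3q/\alpha$ items. In turn, every other agent holds at least $\alpha(3q/\alpha-k)\ge q$ items. For $i<n$, let $B_i$ consist of the first $q$ items of agent $i$ in the fixed order.

There are at most $m^{nq}$ candidates for $(B_1,\dots,B_{n-1})$. Fix one. Given two agents other than $n$, name them $i$ and $j$ so that the last item of $B_j$ precedes the last item of $B_i$. By Lemma~\ref{lem:sample}, with probability at least $2^{-t}/(10t^2)$, the list of $(i,j)$ contains exactly $t$ items of $B_j$ and none of $B_i$. In that event, the first $t$ relevant items are harmful in every allocation consistent with the candidate. By Lemma~\ref{lem:list}, none of these allocations is $\alpha$-EF$k$.

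These events are independent over the $\binom{n-1}2\ge n^2/4$ pairs. An $\alpha$-EF$k$ allocation thus exists with probability at most
\[
m^{nq}\exp\Bigl(-\frac{n^2}{40\,t^2\,2^t}\Bigr),
\]
which is less than $1$ by \eqref{eq:m}.
\end{proof}

\subsection{Four Items Do Not Suffice}

The preceding argument cannot give a factor of zero, since the number of items in the union bound grows as $\alpha$ decreases. To avoid this, we split the items into a \emph{head}, whose size does not depend on $\alpha$, and a long \emph{tail}. Only the head is random. Its task is to use up all $k$ removals in both directions between some two agents.

Call agents $i$ and $j$ \emph{distant} if $|i-j|\ge2$.

\begin{lemma}
\label{lem:tail}
Suppose that each constraint between distant agents has a list of items from a set $H$. Suppose also that for every allocation of $H$, there is a distant pair for which one of the following holds:
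\begin{enumerate}
\item[(a)] in one of its two constraints, the relevant items begin with $k+1$ harmful items;
\item[(b)] each of its two constraints has exactly $k$ relevant items, all of them harmful.
\end{enumerate}
Then $\best(n,k)=0$. If all signs are positive, then $\bestnc(n,k)=0$.
\end{lemma}

\begin{proof}
Fix $\alpha\in(0,1]$ and add a set $T$ of at least $2nk(2/\alpha)^n$ items. Append $T$ to every list, in a common order and with positive signs. For $|i-j|=1$, let $\Delta_{ij}$ equal $1$ on $T$ and $0$ on $H$. This introduces no chores.

Suppose that $\pi$ is $\alpha$-EF$k$, and let $t_i=|\pi_i\cap T|$. If $|i-j|=1$ and $t_j\ge2k$, then $t_i\ge\alpha(t_j-k)\ge\alpha t_j/2$. Some agent has $t_j\ge2k(2/\alpha)^n$. Moving outward from her, we find that every agent holds an item of $T$.

Take the pair given by the hypothesis. In case~(a), Lemma~\ref{lem:list} gives a violation. In case~(b), consider the first item of $T$ that is held by either agent. Call its holder $j$ and the other agent $i$. This item is the $(k+1)$st relevant item for $(i,j)$, and it is harmful. Lemma~\ref{lem:list} again gives a violation.
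\end{proof}

\begin{theorem}
\label{thm:zero}
For all sufficiently large $n$, we have $\best(n,4)=0$ and $\bestnc(n,1)=0$.
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:tail}, first for $k=4$. Let $H$ be the disjoint union of two ordered sets $H_1$ and $H_2$, each with $5n$ items. For a distant pair $i<j$, its \emph{first} constraint $(i,j)$ lists $H_1$ followed by $H_2$. Its \emph{second} constraint $(j,i)$ lists $H_2$ followed by $H_1$. All signs are independent and uniformly random. We claim that the following properties hold with probability tending to $1$.
\begin{enumerate}
\item Let $\ell_1,\ell_2$ be agents, possibly equal, and let $B_1\subseteq H_1$ and $B_2\subseteq H_2$ have five items each. Then at least $n/2^{11}$ agents $i$ are distant from both $\ell_1$ and $\ell_2$ and satisfy the following for $r=1,2$: in the $r$th constraint of $\{i,\ell_r\}$, agent $i$ is the preferred holder of all items in $B_r$.
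\item Suppose that an allocation of $H$ gives two or more items to each of at least $n/2^{11}$ agents. Then some distant pair satisfies (a) or (b).
\end{enumerate}

For the first property, fix $\ell_1,\ell_2,B_1,B_2$. At least $n-6$ agents are distant from both $\ell_1$ and $\ell_2$, and they qualify independently with probability $2^{-10}$. By the Chernoff bound, too few qualify with probability $e^{-\Omega(n)}$. There are only $O(n^{12})$ choices to consider.

For the second property, fix the allocation. There are $\Omega(n^2)$ distant pairs of agents with two or more items each. If such a pair holds exactly four items, then (b) has probability $2^{-8}$. If it holds more, then (a) has probability at least $2^{-5}$. Different pairs are independent, so all of them fail with probability $e^{-\Omega(n^2)}$. There are only $n^{10n}$ allocations of $H$. This proves the claim.

Fix signs with both properties, and consider any allocation of $H$. For $r=1,2$, some agent $\ell_r$ holds at least five items of $H_r$. Let $B_r$ consist of the first five of them. If an agent $i$ supplied by the first property holds no item of $H_r$ for some $r$, then the pair $\{i,\ell_r\}$ satisfies~(a). Otherwise, all of these agents hold at least two items, and the second property applies. Hence $\best(n,4)=0$.

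We now take $k=1$ and use only positive signs. Let $H$ be an ordered set of $2n$ items. Each constraint between distant agents lists an independent, uniformly random subset of $H$ in this order. The following properties hold with probability tending to $1$.
\begin{enumerate}
\item For every agent $\ell$ and every two items, at least $n/8$ agents $i$ distant from $\ell$ have both items on the list of $(i,\ell)$.
\item If an allocation of $H$ has at least $n/8$ nonempty bundles, then some distant pair satisfies (a) or (b).
\end{enumerate}
For the first property, at least $n-3$ agents qualify independently with probability $1/4$, and there are $O(n^3)$ choices. For the second, consider a distant pair with nonempty bundles. If each agent holds one item, then (b) has probability $1/16$. Otherwise, two of the first three items held by the pair belong to the same agent $j$. Let $i$ be the other agent. With probability $1/8$, the list of $(i,j)$ contains these two items and omits the remaining one of the three, which gives (a). The failure probability is again $e^{-\Omega(n^2)}$, and there are $n^{2n}$ allocations.

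Fix lists with both properties. In any allocation of $H$, some agent $\ell$ holds at least two items. Apply the first property to her first two items. If one of the resulting agents $i$ holds nothing, then $\{i,\ell\}$ satisfies (a). Otherwise, the second property applies. Hence $\bestnc(n,1)=0$.
\end{proof}

\subsection{Five Items Suffice}

We show that both parts of Theorem~\ref{thm:zero} are tight in $k$. The idea is to provide each constraint with one helpful item near the top of its order. Up to a factor that depends on $n$, this item pays for any bounded number of later harmful items.

Let $d=n(n-1)$ be the number of constraints, and write $\Delta_c=\Delta_{ij}$ for $c=(i,j)$. Given an integer $K$, call a constraint $c$ \emph{long} if its support has at least $K$ items. Let $H_c$ consist of the first $K$ items of the support if $c$ is long, and of the entire support otherwise. In this subsection, $H=\bigcup_cH_c$, so that $|H|\le dK$. When some or all items of $H$ have been assigned, we call a harmful item of $H$ \emph{exposed} for $c$ if no helpful item of $H$ precedes it.

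If we could give every agent an identical copy of an item in $H_c$, then $c$ would receive a helpful item, and every constraint would stay balanced. Identical copies need not exist. However, the copy for agent $i$ only has to resemble the original in the $2(n-1)$ constraints that involve $i$.

\begin{lemma}
\label{lem:seed}
Let $r\in\{1,2\}$. Put $\beta=3d^4$ if $r=1$ and $\beta=9$ if $r=2$, and let $K=4d^3\beta^{2n}$. Then some items of $H$ can be assigned so that every constraint has at most $r$ exposed items, and every long constraint $c$ has a helpful item in $H_c$.
\end{lemma}

\begin{proof}
For each long constraint $e$, choose a \emph{template} $x_e\in H_e$ uniformly and independently. For each long $e$ and each constraint $c$, we give every item $a\in H_e$ a \emph{$c$-label}. It consists of the sign of $\Delta_c(a)$, which may be zero, and a position defined as follows.
\begin{itemize}
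\item If $r=1$, arrange $H$ in the order of $c$ and cut it into blocks of $K/d^3$ consecutive items, with the last block possibly shorter. There are at most $d^4$ blocks. The position of $a$ is its block.
\item If $r=2$, count the long constraints $e'\ne e$ such that $x_{e'}$ lies in the support of $c$ and equals or precedes $a$ in the order of $c$. The position of $a$ is the minimum of this count and $2$.
\end{itemize}
In both cases, there are at most $\beta$ possible $c$-labels, and the labeling of $H_e$ does not depend on $x_e$.

Call $a\in H_e$ an \emph{$i$-copy} of $x_e$ if it has the same $c$-label as $x_e$ for every constraint $c$ that involves agent $i$. Given the other templates, these labels divide $H_e$ into at most $\beta^{2n}$ classes. The probability that $x_e$ has fewer than $dn$ many $i$-copies is therefore at most $dn\beta^{2n}/K=n/(4d^2)$. Summed over all $e$ and $i$, this is at most $n^2/(4d)\le1/2$.

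If $r=1$, the probability that two templates share a block for some constraint is at most $d\binom d2d^{-3}<1/2$. If $r=2$, the probability that two templates coincide is at most $\binom d2/K<1/2$. We can thus fix templates for which none of these events occurs. For every long $e$ and every agent $i$, assign one $i$-copy of $x_e$ to $i$. At most $dn$ items are needed, so they can be chosen greedily to be distinct.

Fix a constraint $c=(i,j)$. The copies of a template held by $i$ and $j$ have the same sign in $c$ as the template. If the template is outside the support, neither copy is relevant. Otherwise, one copy is helpful and the other is harmful. When $c$ is long, the template $x_c$ therefore provides a helpful item in $H_c$.

It remains to count the exposed items. Rank the templates in the support of $c$ by the order of $c$. If $r=1$, the helpful copy of the first template lies in an earlier block than the relevant copies of all other templates. So at most one item is exposed. If $r=2$, the claim is clear unless there are at least three ranked templates. The helpful copy of the first template has position $0$, so it precedes the second template. The relevant copies of the third and later templates have position $2$, so they do not precede the second template. Only the harmful copies of the first two templates can therefore be exposed.
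\end{proof}

\begin{theorem}
\label{thm:five}
For all $n\ge2$, the factors $\best(n,5)$ and $\bestnc(n,2)$ are at least $n^{-O(n)}$, and the factors $\best(n,6)$ and $\bestnc(n,3)$ are at least $2^{-O(n)}$.
\end{theorem}

\begin{proof}
Fix $r\in\{1,2\}$ and take $K$ from Lemma~\ref{lem:seed}. We construct an allocation in three phases.
\begin{enumerate}
\item Assign items according to Lemma~\ref{lem:seed}. Let $R$ be the set of unassigned items of $H$.
\item Repeat the following step for as long as possible. Choose an unused constraint $c$ of the form $(i,n)$ or $(n,i)$ such that $R$ meets the support of $c$ and the first item of $R$ in the order of $c$ has preferred holder $i$. Move this item from $R$ to agent $i$, and mark $c$ as used. When no step is possible, give all of $R$ to agent $n$.
\item Divide $A\setminus H$ by an allocation that is $\frac12$-EF$k'$ on these items, where $k'=O(\log n)$. Such an allocation exists by Theorem~\ref{thm:log-upper}.
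\end{enumerate}

Fix a constraint $c$, and let $C$ be its set of exposed items after Phase~2. At most $r$ items of $C$ come from Phase~1.

We claim that $C$ contains no item of the final set $R$. This is clear if $c$ does not involve agent $n$ or if $R$ misses the support of $c$. If $c$ was used, then the item moved in its step is helpful and precedes all items of $R$. If $c$ was not used, then the first item of $R$ has preferred holder $n$, so it is helpful. This proves the claim.

Each agent other than $n$ receives at most two items in Phase~2. Since $c$ involves two agents, we get $|C|\le r+4$. When there are no chores, a constraint $(n,i)$ is never used, so each agent other than $n$ receives at most one item in Phase~2. Moreover, all harmful items for $(i,j)$ are then held by $j$. In this case, $|C|\le r+1$.

Now remove $C$, and let $L$ be the loss of $c$. Let $w\le L$ be the weight of the first helpful item in $H$, with $w=0$ if there is none. Each remaining harmful item of $H$ has weight at most $w$. Every item outside $H$ also has weight at most $w$. Indeed, if $c$ is long, then $H_c$ contains a helpful item, and otherwise all items outside $H$ have weight zero. By Phase~3, the harmful items outside $H$ have total weight at most $2L+k'w$. The gain is therefore at most
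\[
dKw+2L+k'w\le(dK+k'+2)L.
\]
Finally, $dK+k'+2$ is $n^{O(n)}$ for $r=1$ and $2^{O(n)}$ for $r=2$. This completes the proof.
\end{proof}

Combining Theorems~\ref{thm:exp}, \ref{thm:zero} and~\ref{thm:five} gives the following.

\begin{corollary}
The least $k$ such that $\best(n,k)>0$ for all $n$ is $5$, and $\best(n,k)=2^{-\Theta(n)}$ for every fixed $k\ge6$. The least $k$ such that $\bestnc(n,k)>0$ for all $n$ is $2$, and $\bestnc(n,k)=2^{-\Theta(n)}$ for every fixed $k\ge3$.
\end{corollary}

\section{Conclusion}

We studied the trade-off between the number of removed items and the approximation factor under additive externalities. For many agents, a positive factor requires five items, and a fixed factor below one requires logarithmically many. Exact EF$k$ requires $\Theta(\sqrt n)$ items \citep{CDNS26}.

Several questions remain. For $k=5$, our bounds on the factor differ by $\log n$ in the exponent. For $k\sim c\log_2n$ with $0<c<1$, Theorem~\ref{thm:exp} bounds the factor by $\exp(-n^{1-c-o(1)})$, and we do not know whether this is tight. The proof of Theorem~\ref{thm:zero} needs many agents, so it would be useful to find the least $n$ for which two, three, or four items fail. One may also ask for the corresponding trade-off when values are nonnegative and approximation is measured by the weaker ratio of total values.

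\end{document}
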